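# An Entropy Criterion for Filter Stability in Changepoint and Null Recurrent Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The filter of a hidden Markov model with strictly positive observation densities is known to forget its initial condition when the hidden chain is aperiodic and positive Harris recurrent. Changepoint models whose segments have infinite mean length are only null recurrent. We show that, for data generated by the model, positive recurrence can be replaced by Harris recurrence and an entropy condition: the time of the $N$th visit to a small set can, infinitely often, be encoded in $o(N)$ bits. The condition holds for i.i.d. return times with finite entropy or with tail $o(\log\log\log n/\log n)$, and so covers the planar simple random walk. It is sharp, in that every aperiodic return-time law violating it occurs in a model with positive observation densities and an unstable filter. We also construct an aperiodic recurrent changepoint model, with one segment type and binary observations whose probabilities lie in $[1/4,3/4]$, whose filter is unstable. The stability results are qualitative and give no rate of forgetting for the filter.

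## 1 Introduction

Suppose that a stream of observations is cut into segments at unobserved times, and that the mechanism generating the data starts afresh in each segment. Sequential inference in such a changepoint model rests on the filter, which is the conditional law of the current hidden state given the data so far. The filter has to be started from an initial law that is rarely known, so one needs its influence to die out.

This property is central to the analysis of the online Expectation-Maximization algorithm of Yıldırım et al. (2013). They point out that the usual mixing conditions fail when segment lengths are unbounded. For these *infinite duration* models they take geometric forgetting of the forward smoother as a hypothesis, and verify it for geometric durations and a mixing latent process on a compact space. This leaves a basic question open. If segments always end, and their lengths are aperiodic, must the forward smoother forget at all?

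When the mean segment length is finite, the answer follows from the general theory of hidden Markov models (HMMs). That theory began with Kunita (1971), whose argument contained a gap found by Baxendale et al. (2004). The conclusion can fail for noiseless observations (Kaijser, 1975). The closest result to ours is due to van Handel (2009a), who proved that the filter is stable if the hidden chain is aperiodic and positive Harris recurrent and the observation density is strictly positive. Extensions were given by Tong and van Handel (2012, 2014), and van Handel (2012) showed that a weaker notion of ergodicity does not suffice. These works use a stationary probability law for the hidden chain. Without one, the available results rely on drift-type conditions or on observations that are informative enough to locate the state (van Handel, 2008, 2009b; Douc et al., 2009, 2010). We know of no earlier result for null recurrent chains with an arbitrary positive observation density.

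Our main contribution is to determine which return-time laws guarantee forgetting. For an aperiodic Harris recurrent chain on a general state space, observed through any positive density, we prove forgetting under an entropy condition on the return times alone. The condition holds for all positive recurrent chains, for all polynomial return-time tails, and for simple and Gaussian random walks in dimensions one and two. Conversely, we construct an unstable filter for every aperiodic return-time law that violates it. Thus recurrence alone does not make a filter stable, even with noisy observations. A second construction shows that instability occurs within the model class of Yıldırım et al. (2013).

The proof measures time in regenerations, which restores stationarity. It then adapts the entropy method for Poisson boundaries of random walks (Avez, 1974; Derriennic, 1980; Kaimanovich and Vershik, 1983). Conditional and random-environment versions of that method appear in Kaimanovich (2000) and Benjamini and Curien (2012). We do not use van Handel's theorem, so we also obtain a short new proof of it for positive Harris chains.

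Section 2 describes the models. Section 3 states the criterion and the two negative results, and Section 4 applies the criterion to changepoint models and random walks. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 The changepoint model

In the model of Yıldırım et al. (2013), the hidden state $X_n=(d_n,m_n,Z_n)$ consists of the age $d_n\ge1$ of the current segment, its type $m_n\in\{1,\dots,R\}$, and a latent variable $Z_n$. From $(d,m,z)$ the chain moves to

$$
\begin{cases}
(d+1,m,z'),\quad z'\sim F_m(z,\cdot), & \text{w.p. } 1-\lambda_m(d),\\
(1,m',z'),\quad z'\sim\pi_{m'}, & \text{w.p. } \lambda_m(d)P(m,m').
\end{cases}
\tag{1}
$$

Here $F_m$ is a Markov kernel, $\pi_m$ is a probability measure and $P$ is a stochastic matrix. The observation $Y_n$ has density $g_{m_n}(\cdot\,|Z_n)$. The duration $D_m$ of a segment of type $m$ satisfies $\mathbb P(D_m>n)=\prod_{d\le n}(1-\lambda_m(d))$. Ages that cannot be reached are removed from the state space.

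**Example 1.** *Suppose each segment has its own geometric rate, drawn uniformly from $(0,1)$. Integrating the rate out gives $\lambda(d)=1/(d+1)$ and $\mathbb P(D>n)=1/(n+1)$. Every segment ends, but the mean duration is infinite and the chain has no stationary probability law. Hazards of order $1/d$ are also used in universal coding (Willems, 1996).*

We work with a general HMM, of which (1) is a special case. Let $\{X_n\}_{n\ge0}$ be a Markov chain with kernel $M$ on a standard Borel space $\mathcal X$. Given the chain, the observations $Y_n$ are independent and take values in a standard Borel space $\mathcal Y$. They have densities $g(\cdot\,|X_n)$ with respect to a $\sigma$-finite measure $\varphi$, which we may take to be a probability measure. We write $\mathbb P_\mu$ for the law of the model when $X_0\sim\mu$, $Y$ for the entire observation sequence, and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. Our standing assumptions are as follows.

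**(A1)** The chain is aperiodic and Harris recurrent.

**(A2)** $g(y|x)>0$ for all $x$ and $y$.

Under (A1) the chain has a $\sigma$-finite invariant measure $\Pi$, which may have infinite mass. We call a set $C$ *small* if $\Pi(C)>0$ and $M^r(x,\cdot)\ge\delta\nu$ for all $x\in C$, for some $r\ge1$, $\delta>0$ and probability measure $\nu$. It is an *atom* if this holds with $r=\delta=1$. The gaps between successive visits to an atom are i.i.d., and their law is its *return law*.

Let $\eta^\mu_{k|n}$ be the conditional law of $X_k$ given $Y_{0:n}$ under $\mathbb P_\mu$. We say that the model **forgets** if, for all initial laws $\mu,\mu',\gamma$,

$$
\lim_{k\to\infty}\ \sup_{n\ge k}\ \big\|\eta^\mu_{k|n}-\eta^{\mu'}_{k|n}\big\|=0\qquad\mathbb P_\gamma\text{-a.s.}
\tag{2}
$$

This is forgetting of the forward smoother, without a rate. Taking $n=k$ gives stability of the filter. Under (A1) and (A2) the two properties are equivalent, by Lemma 1 in the Appendix.

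## 3 Theoretical results

### 3.1 A criterion for forgetting

A *code* is a function $q:\{0,1,\dots\}\to[0,1]$ with $\sum_tq(t)\le1$. We regard $\log(1/q(t))$ as the length of a description of $t$. For a small set $C$, let $\tau_N$ be the time of the $N$th visit to $C$.

**(A3)** For some small set $C$, some code $q$ and some initial law, the event

$$
\liminf_{N\to\infty}\frac1N\log\frac1{q(\tau_N)}=0
$$

has positive probability.

This condition does not involve the observations.

**Theorem 1.** *Under (A1), (A2) and (A3), the model forgets. Moreover, for every initial law $\mu$,*

$$
\bigcap_{n\ge0}\sigma(Y,X_n,X_{n+1},\dots)=\sigma(Y)\qquad\text{up to }\mathbb P_\mu\text{-null sets.}
$$

The idea is as follows. Suppose that, given the data, the remote future of the chain retained information about its first regeneration cycle. It would then retain the same amount about each later cycle. All the information about the first $N$ cycles has to pass through a single integer, the time at which the $N$th cycle ends. Under (A3) that integer is infinitely often too simple to carry it.

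Let $f$ be a law on $\{1,2,\dots\}$, let $L,L_1,L_2,\dots$ be i.i.d. with law $f$, and put $T_N=L_1+\dots+L_N$. We call $f$ **compressible** if, for some code $q$,

$$
\liminf_{N\to\infty}\frac1N\log\frac1{q(T_N)}=0
\tag{3}
$$

with positive probability. By the Hewitt–Savage law, the left side of (3) is almost surely constant. If the gaps between visits to a small set are i.i.d. with a compressible law, then (A3) holds.

**Proposition 1.**

1. *The law $f$ is compressible if it has finite entropy, or if*
$$
\mathbb P(L>n)=o\!\left(\frac{\log\log\log n}{\log n}\right).
\tag{4}
$$
2. *If $f$ is non-increasing and $\mathbb P(L>n)\ge c\log\log\log n/\log n$ for some $c>0$ and all large $n$, then $f$ is not compressible.*
3. *Assume (A1). Then (A3) holds if the chain is positive recurrent. It also holds if there is a small set $C$ with $r=1$ such that $\sum_{k<n}\nu M^k(C)\ge c\log n$ for some $c>0$ and all large $n$.*

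### 3.2 Sharpness of the criterion

No weaker condition on the return law will do.

**Theorem 2.** *Let the support of $f$ have greatest common divisor one. The following are equivalent.*

1. *The law $f$ is compressible.*
2. *Every model that satisfies (A1) and (A2), and has an atom with return law $f$, forgets.*

*If $f$ is not compressible, there is such a model on countable spaces in which, for every $\epsilon>0$, some pair of initial laws satisfies*

$$
\liminf_{n\to\infty}\ \mathbb E_\mu\big\|\eta^\mu_{n|n}-\eta^{\mu'}_{n|n}\big\|\ge1-\epsilon .
$$

In the model constructed for Theorem 2, the first observation of a segment is a noisy announcement of its length. This is not possible in (1), where the hazard does not depend on the latent variable. The next result shows that this extra structure does not guarantee stability, even when the likelihood is bounded above and below.

**Theorem 3.** *There is a model of the form (1) that satisfies (A1), has $R=1$, $\mathcal Y=\{-1,1\}$ and all observation probabilities in $[1/4,3/4]$, and whose filter is not stable. That is, for some $\mu$ and $\mu'$, the distance $\|\eta^\mu_{n|n}-\eta^{\mu'}_{n|n}\|$ does not tend to zero in probability.*

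## 4 Examples

### 4.1 Changepoint models with heavy-tailed durations

**Corollary 1.** *In model (1), suppose that $P$ is irreducible, the chain $(d_n,m_n)$ is aperiodic, every $g_m$ is strictly positive, and every duration $D_m$ has a tail satisfying (4). Then the model forgets.*

The tail condition holds whenever $\mathbb E\log D_m<\infty$, and in particular in Example 1. Nothing is required of $F_m$ or $\pi_m$. The latent variable may be constant within segments and unbounded, as in the Gaussian model of Fearnhead and Vasileiou (2009), or it may be a transient process.

### 4.2 Hidden random walks

The lazy simple random walk on $\mathbb Z^p$ stays in place with probability $1/2$ and otherwise moves to a uniformly chosen neighbour.

**Corollary 2.** *The lazy simple random walk on $\mathbb Z^p$ gives a model that forgets for every strictly positive observation density if and only if $p\le2$. For $p\le2$, the random walk on $\mathbb R^p$ with standard Gaussian increments also forgets for every such density.*

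The planar case is close to the boundary in Proposition 1. Its return time has a tail of order $1/\log n$, so $\log\tau_N$ is typically of order $N$. It is covered because (A3) asks only for a lower limit along the realized path.

## 5 Discussion

For aperiodic Harris chains with positive observation densities, the return law of an atom guarantees forgetting exactly when it is compressible. For the narrower class (1), compressibility is sufficient and Theorem 3 shows that some condition is needed. We have not characterized the duration laws that guarantee forgetting within that class.

The data are assumed to come from the model, although from an arbitrary initial law. The convergence in (2) has no rate and is not claimed to be uniform in $\mu$ and $\mu'$. It therefore does not replace the geometric hypothesis in the variance bound of Yıldırım et al. (2013). Quantitative versions of Theorem 1, and their consequences for particle approximations, remain to be studied.

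## A Appendix

We use the following standard facts about a Harris recurrent chain (Meyn and Tweedie, 2009, Chapters 5, 9, 10, 17 and 18).

- Small sets exist, and every set of positive $\Pi$-measure is visited infinitely often, almost surely from every initial law.
- For nonnegative $a,b\in L^1(\Pi)$ with $\Pi(b)>0$, the ratio $\sum_{k<n}a(X_k)/\sum_{k<n}b(X_k)$ tends to $\Pi(a)/\Pi(b)$, almost surely from every initial law.
- If the chain is aperiodic, then every skeleton $\{X_{kr}\}_{k\ge0}$ is Harris recurrent, and Orey's theorem holds:

$$
\|\mu M^n-\mu'M^n\|\to0\qquad\text{for all }\mu,\mu'.
\tag{5}
$$

### A.1 Reduction to a tail $\sigma$-field

On the canonical path space, put $\mathcal T_n=\sigma(Y,X_n,X_{n+1},\dots)$ and $\mathcal T=\bigcap_n\mathcal T_n$. The next lemma follows ideas of van Handel (2009a, Lemmas 3.7 and 5.6). We need the equivalence in part (i) on all of $\mathcal T$, and not only on $\sigma(Y)$.

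**Lemma 1.** *Assume (A2) and (5).*

*(i) The measures $\mathbb P_\mu$ all have the same null sets in $\mathcal T$.*

*(ii) The following are equivalent:*

- *(a) for all $\mu,\mu'$, $\|\eta^\mu_{n|n}-\eta^{\mu'}_{n|n}\|\to0$ in probability;*
- *(b) every event in $\mathcal T$ agrees almost surely with an event in $\sigma(Y)$;*
- *(c) the model forgets.*

By (i), it does not matter which initial law is used to interpret (a) and (b).

*Proof.* (i) Let $A\in\mathcal T$ and $\mathbb P_\mu(A)=0$. For each $n$, the event $A$ is determined by $Y_{0:n-1}$ and $\omega_n=(X_k,Y_k)_{k\ge n}$. Let $B_n$ be the set of values of $\omega_n$ for which the corresponding section of $A$ has positive $\varphi^{\otimes n}$-measure. By (A2), the conditional law of $Y_{0:n-1}$ given $\omega_n$ is equivalent to $\varphi^{\otimes n}$, whatever the initial law. Hence $\mathbb P_\mu(\omega_n\in B_n)=0$, and

$$
\mathbb P_{\mu'}(A)\le\mathbb P_{\mu'}(\omega_n\in B_n)\le\|\mu M^n-\mu'M^n\|\to0.
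$$

(ii) Suppose $\mu$ has a bounded density with respect to $\bar\mu$, and let $h$ be that density evaluated at $X_0$. Under $\mathbb P_{\bar\mu}$, set $h_k=\mathbb E[h|\mathcal T_k]$ and $\bar h_n=\mathbb E[h|Y_{0:n}]$. The Markov property gives $h_k=\mathbb E[h|X_k,Y_{0:n}]$ for $n\ge k$. By Bayes' formula,

$$
2\bar h_n\,\big\|\eta^\mu_{k|n}-\eta^{\bar\mu}_{k|n}\big\|=\mathbb E\big[\,|h_k-\bar h_n|\ \big|\ Y_{0:n}\big].
\tag{6}
$$

Assume (b), and take $\bar\mu=(\mu+\mu')/2$. Both $h_k$ and $\bar h_n$ converge almost surely to $\mathbb E[h|Y]$, which is positive by (i). The bounded variables $\Delta_j=\sup_{k,n\ge j}|h_k-\bar h_n|$ therefore decrease to zero. By Doob's maximal inequality, $\sup_n\mathbb E[\Delta_j|Y_{0:n}]$ tends to zero in probability, and hence almost surely since it is decreasing in $j$. Now (6) gives (2) for the pair $\mu,\bar\mu$. The same holds for $\mu',\bar\mu$, and (c) follows. Clearly (c) implies (a).

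Assume (a). Taking expectations in (6) with $k=n$, and using linearity, shows that

$$
\mathbb E[v(X_0)|X_n,Y_{0:n}]-\mathbb E[v(X_0)|Y_{0:n}]\to0
$$

in $L^1$, for every bounded measurable $v$ and every initial law. Given $Y_{0:k-1}$, the process from time $k$ on is the same model with another initial law. Dominated convergence therefore yields $\mathbb E[v(X_k)|\mathcal T]=\mathbb E[v(X_k)|Y]$ for every $k$. For $A\in\mathcal T$, this and the Markov property give

$$
\mathbb P(A|Y,X_{0:k})=\mathbb P(A|Y,X_k)=\mathbb P(A|Y).
$$

Letting $k\to\infty$ gives $I_A=\mathbb P(A|Y)$, which is (b). □

### A.2 The entropy bound

In this subsection $(L_j,W_j)_{j\ge1}$ is any i.i.d. sequence in which $L_j\ge1$ is an integer and $W_j\in\mathcal Y^{L_j}$ is a word of length $L_j$. Let $Y$ be the concatenation of the words, with no separators, and let $T_N=L_1+\dots+L_N$. The almost sure part of the following argument is modelled on Breiman (1957) and Chung (1961). No entropy is assumed to be finite.

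**Lemma 2.** *If the law of $L_1$ is compressible, then for every $k$ and every $l\in\{1,2,\dots\}^k$,*

$$
\mathbb P(L_{1:k}=l\,|\,Y,T_N)\to\mathbb P(L_{1:k}=l\,|\,Y)\qquad\text{a.s. as }N\to\infty.
$$

*Proof.* The $\sigma$-fields $\mathcal G_N=\sigma(Y,T_N,L_{N+1},L_{N+2},\dots)$ decrease to a limit $\mathcal G_\infty$. The pairs after the $N$th are independent of the first $N$ pairs. Hence, for $N\ge k$,

$$
\mathbb P(L_{1:k}=l\,|\,\mathcal G_N)=\mathbb P(L_{1:k}=l\,|\,T_N,Y_{0:T_N-1})=\mathbb P(L_{1:k}=l\,|\,Y,T_N).
\tag{7}
$$

Let $\vartheta$ be the shift that deletes the first pair. Let $p_N$ be $\mathbb P(T_N=t|Y)$ evaluated at $t=T_N$, with $p_0=1$. By independence, $\mathbb P(T_N=t|Y,L_{1:k})$ evaluated at $t=T_N$ equals $p_{N-k}\circ\vartheta^k$. Bayes' formula and (7) give

$$
\left.\frac{\mathbb P(L_{1:k}=l\,|\,\mathcal G_N)}{\mathbb P(L_{1:k}=l\,|\,Y)}\right|_{l=L_{1:k}}=\frac{p_{N-k}\circ\vartheta^k}{p_N}=\exp\sum_{j=0}^{k-1}i_{N-j}\circ\vartheta^j,
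\tag{8}
$$

where $i_N=\log(p_{N-1}\circ\vartheta/p_N)$. By the case $k=1$ and reverse martingale convergence, $i_N$ converges almost surely to

$$
i_\infty=\left.\log\frac{\mathbb P(L_1=l\,|\,\mathcal G_\infty)}{\mathbb P(L_1=l\,|\,Y)}\right|_{l=L_1}.
$$

Conditioning on $\mathcal G_\infty$ shows that $\mathbb Ee^{-i_\infty}\le1$.

We next bound the negative part of $\inf_Ni_N$. Fix $a>0$ and $N_0$. Let $B_{N,l}\in\mathcal G_N$ be the event that $N$ is the largest index in $\{1,\dots,N_0\}$ with $\mathbb P(L_1=l|\mathcal G_N)<e^{-a}\mathbb P(L_1=l|Y)$. Then

$$
\mathbb P\Big(\min_{N\le N_0}i_N<-a\Big)=\sum_{l,N}\mathbb P(L_1=l,\,B_{N,l})\le e^{-a}\sum_{l,N}\mathbb E\big[\mathbb P(L_1=l|Y)\,I_{B_{N,l}}\big]\le e^{-a}.
$$

Thus each $\iota_K=\inf_{N\ge K}i_N$ has an integrable negative part, and $\mathbb E\iota_K\uparrow\mathbb Ei_\infty$ by monotone convergence.

Take $k=N-K+1$ in (8). Since $p_{K-1}\le1$,

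$$
\log\frac1{p_N}\ge\sum_{j=0}^{N-K}\iota_K\circ\vartheta^j.
$$

Birkhoff's theorem, followed by $K\to\infty$, gives $\liminf_NN^{-1}\log(1/p_N)\ge\mathbb Ei_\infty$ almost surely.

For any code $q$, conditioning on $Y$ shows that

$$
\mathbb P\big(p_N\le N^{-2}q(T_N)\big)\le N^{-2}\sum_tq(t)\le N^{-2}.
$$

By the Borel–Cantelli lemma,

$$
\mathbb Ei_\infty\le\liminf_{N\to\infty}\frac1N\log\frac1{q(T_N)}\qquad\text{a.s.}
$$

Compressibility now gives $\mathbb Ei_\infty\le0$. The nonnegative variable $i_\infty+e^{-i_\infty}-1$ then has mean at most zero, so $i_\infty=0$ almost surely.

Letting $N\to\infty$ in (8), we find that $\mathbb P(L_{1:k}=l|\mathcal G_\infty)=\mathbb P(L_{1:k}=l|Y)$ for every $l$ at which the left side is positive. Both sides sum to one over $l$, so they agree for every $l$. The claim follows from (7). □

### A.3 Proof of Theorem 1

**Step 1: a minorization that includes the observations.** The usual splitting of a Harris chain (Nummelin, 1978) does not give independent observation words, because observations made during a regeneration depend on the states at both of its ends. We remove this dependence by a variant of the small-set argument of Jain and Jamison (1967).

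Let $C$ be the small set in (A3), with constants $r,\delta,\nu$. Since $\nu M^k(C)>0$ for some $k$, we may change these constants so that $\nu(C)=1$. Invariance gives $\Pi\ge\delta\Pi(C)\nu$. Hence $\nu\ll\Pi$, and $\Pi(C)<\infty$ because $\Pi$ is $\sigma$-finite.

Put $\psi=\varphi^{\otimes r}$. Given $X_0=x$, the pair $(Y_{0:r-1},X_r)$ has law $\hat g(x,y,x')\,\psi(dy)M^r(x,dx')$, where

$$
\hat g(x,y,x')=\mathbb E\Big[\prod_{i<r}g(y_i|X_i)\ \Big|\ X_0=x,\ X_r=x'\Big]
$$

can be chosen jointly measurable and strictly positive. Consider the two measurable maps into the separable space $L^2(\nu)$ given by

$$
a(x,y)=\min\{1,\hat g(x,y,\cdot)\},\qquad b(y',x')=\min\{1,\hat g(\cdot,y',x')\}.
$$

Choose values $a_0$ and $b_0$ of these maps that lie in the supports of their laws under $\nu\otimes\psi$ and $\psi\otimes\nu$. Both are strictly positive functions, so $\langle a_0,b_0\rangle>0$. The preimages of small balls around $a_0$ and $b_0$ give sets $E_1\subseteq C\times\mathcal Y^r$ and $E_2\subseteq\mathcal Y^r\times C$ of positive measure, with $\langle a,b\rangle\ge c_0>0$ on $E_1\times E_2$.

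Let $K(x;\cdot)$ be the law of $(Y_{0:r-1},Y_{r:2r-1},X_{2r})$ given $X_0=x$. Applying the small-set inequality twice gives

$$
K(x;dy,dy',dx')\ge\delta^2c_0\,I_{E_1}(x,y)\,I_{E_2}(y',x')\,\psi(dy)\psi(dy')\nu(dx')=:s(x,dy)\,\kappa(dy',dx').
\tag{9}
$$

Here $\kappa$ is normalized to be a probability measure. The total mass $s(x)=s(x,\mathcal Y^r)$ satisfies $0<\Pi(s)<\infty$.

**Step 2: independent words.** Divide time into consecutive blocks of length $2r$. Given $(X,Y)$, mark the blocks independently. The probability of marking a block is the density of the right side of (9) with respect to the left side, evaluated at the block's initial state, its observations, and the initial state of the next block.

The $2r$-skeleton is Harris recurrent, and hence so is the chain whose state is a whole block with its endpoint and its mark. By the ratio ergodic theorem, almost surely from every initial law,

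$$
\frac{\text{number of blocks marked by time }n}{\text{number of visits to }C\text{ by time }n}\to c_1:=\frac{\Pi(s)}{2r\,\Pi(C)}\in(0,\infty).
\tag{10}
$$

Let $T_0<T_1<\cdots$ be the midpoints of the marked blocks, and put

$$
\mathcal P_j=\sigma(T_{0:j},\ Y_{0:T_j-1},\ X_{0:T_j-r}).
$$

Let $\Xi_j$ consist of the observations from time $T_j$ on, together with the states and marks from time $T_j+r$ on, all indexed relative to $T_j$.

Given everything before a block, the event that it is marked and the triple $(y,y',x')$ have joint law $s(x,dy)\kappa(dy',dx')$. After the block, the process continues as the original model from $x'$. Consequently $\Xi_j$ is independent of $\mathcal P_j$, and its law $\mathbb Q$ depends neither on $j$ nor on the initial law. The pair

$$
(L_j,W_j)=(T_j-T_{j-1},\ Y_{T_{j-1}:T_j-1})
$$

is $\mathcal P_j$-measurable and is a fixed function of $\Xi_{j-1}$. These pairs are therefore i.i.d.

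**Step 3: the law of $L_1$ is compressible.** Let $\mathcal F_n$ be generated by $X_{0:n}$, $Y_{0:n-1}$ and the marks of the blocks completed by time $n$. On $\{X_n\in C\}$, the conditional law of $X_{n+r}$ given $\mathcal F_n$ dominates $\delta\nu$. Starting from $\nu$, at any of the $2r$ positions within a block, a later block is almost surely marked. So there is a constant $\ell$ such that, on $\{X_n\in C\}$,

$$
\mathbb P(\text{some block within }[n,n+\ell]\text{ is marked}\mid\mathcal F_n)\ge\delta/2.
\tag{11}
$$

Use the initial law and code $q$ from (A3), and work on the event in (A3). For each $\epsilon>0$, infinitely many $N$ satisfy $q(\tau_N)\ge e^{-\epsilon N}$. Whether $N$ does so is known at time $\tau_N$. By (11) and Lévy's zero-one law, almost surely infinitely many of these $N$ have some $T_j\in[\tau_N,\tau_N+\ell]$. Along these pairs, $j/N\to c_1$ by (10).

Define the code $q'(t)=(\ell+1)^{-1}\sum_{i=0}^{\ell}q(t-i)$, with $q=0$ at negative arguments. We obtain

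$$
\liminf_{j\to\infty}\frac1j\log\frac1{q'(T_j)}\le\frac{\epsilon}{c_1}.
$$

Since $\epsilon$ is arbitrary, this lower limit is zero with positive probability. It is then zero with positive probability on $\{T_0=t_0\}$ for some $t_0$. The code $q'(t_0+\cdot)$ shows that the law of $L_1$ is compressible.

**Step 4: the tail $\sigma$-field.** We now work under $\mathbb Q$, so that $T_0=0$ and $(Y_{0:r-1},X_r)\sim\kappa$. States are defined from time $r$ on, and the independence statements of Step 2 continue to hold. Fix $A\in\mathcal T$, and let $A'$ be the event that $(X_n,Y_n)_{n\ge r}$ belongs to $A$.

For every $N$, the event $A'$ is determined by $(T_N,Y_{0:T_N-1})$ and $\Xi_N$. Independence of $\Xi_N$ and $\mathcal P_N$ gives, for $N\ge k$,

$$
\mathbb Q(L_{1:k}=l\,|\,Y,T_N,\Xi_N)=\mathbb Q(L_{1:k}=l\,|\,Y,T_N).
$$

Therefore, by Lemma 2,

$$
\mathbb Q(A',L_{1:k}=l\,|\,Y)=\mathbb E_{\mathbb Q}\big[I_{A'}\,\mathbb Q(L_{1:k}=l\,|\,Y,T_N)\,\big|\,Y\big]\to\mathbb Q(A'|Y)\,\mathbb Q(L_{1:k}=l\,|\,Y).
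$$

So $A'$ and $L_{1:k}$ are conditionally independent given $Y$. Independence of $\Xi_k$ and $\mathcal P_k$ also shows that $\mathbb Q(A'|Y,\mathcal P_k)$ is a function of $(Y,T_k)$. It follows that

$$
\mathbb Q(A'|Y,\mathcal P_k)=\mathbb Q(A'|Y,L_{1:k})=\mathbb Q(A'|Y).
$$

Letting $k\to\infty$, we find that $A'$ agrees $\mathbb Q$-almost surely with an event $\{Y\in B\}$.

Given $Y_{0:r-1}=y'$, the process $(X_n,Y_n)_{n\ge r}$ is the original model with initial law $\kappa(\cdot\,|y')$. By Fubini's theorem there is a value $y'$ such that, under this initial law, $A$ agrees almost surely with $\{Y\in B_{y'}\}$, where $B_{y'}$ is the section of $B$. The symmetric difference of these two events lies in $\mathcal T$. By Lemma 1(i) it is null under every initial law. This proves the identity of $\sigma$-fields, and Lemma 1(ii) gives forgetting. □

### A.4 Proof of Proposition 1

Write $f^{*N}$ for the law of $T_N$, and define the code

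$$
q_f=\sum_{N\ge1}\frac{f^{*N}}{N(N+1)}.
\tag{12}
$$

*Part 1.* Suppose the entropy $H(L)$ is finite. Splitting each summand of $T_N$ at a level $a$ gives

$$
H(T_N)\le\log(Na+1)+N\,H(L\,I_{\{L>a\}}).
$$

The last entropy tends to zero as $a\to\infty$, so $H(T_N)=o(N)$. Hence $\mathbb E\log(1/q_f(T_N))=o(N)$, and Fatou's lemma gives (3).

Suppose instead that (4) holds. Then $\mathbb P(\log L>x)=o(\log\log x/x)$. Fix $\epsilon>0$ and put $N_k=(k!)^2$, so that $N_k\,\mathbb P(\log L>\epsilon N_k)=o(\log k)$. The independent events

$$
\{\log L_j\le\epsilon N_k\text{ for all }N_{k-1}<j\le N_k\}
$$

have probabilities $k^{-o(1)}$, so infinitely many of them occur. The probability that $\log L_j>\epsilon N_k$ for some $j\le N_{k-1}$ is $o(k^{-2}\log k)$, which is summable. Thus $\log T_{N_k}\le\epsilon N_k+\log N_k$ infinitely often, and

$$
\liminf_{N\to\infty}N^{-1}\log T_N=0\qquad\text{a.s.}
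\tag{13}
$$

Now (3) holds with $q_0(t)=1/((t+1)(t+2))$.

*Part 2.* Let $L_N^*=\max_{j\le N}L_j$. For some $c'>0$ independent of $\epsilon$, and all large $k$,

$$
\mathbb P(\log L^*_{2^k}\le\epsilon2^{k+1})\le\exp\big(-2^k\,\mathbb P(\log L>\epsilon2^{k+1})\big)\le k^{-c'/\epsilon}.
$$

Choose $\epsilon<c'$. Then almost surely $L_N^*>e^{\epsilon N}$ for all large $N$.

For any code $q$, the set $\{t:q(t)\ge e^{-\epsilon N/2}\}$ has at most $e^{\epsilon N/2}$ elements. Monotonicity gives $f(n)\le1/n$. Taking a union over the index of a large summand, and conditioning on the other summands,

$$
\mathbb P\big(q(T_N)\ge e^{-\epsilon N/2},\ L_N^*>e^{\epsilon N}\big)\le Ne^{-\epsilon N/2}.
$$

By the Borel–Cantelli lemma, the left side of (3) is at least $\epsilon/2$.

*Part 3.* In the positive recurrent case $\tau_N=O(N)$, and the code $q_0$ suffices. In the other case, start from $\nu$ and split the chain, drawing the next state from $\nu$ with probability $\delta$ at each visit to $C$. The times $T_N$ of these draws form a renewal process, with renewal probabilities $u_0=1$ and $u_k=\delta\,\nu M^{k-1}(C)$. Decomposing at the last renewal up to time $n$ gives

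$$
1=\sum_{k\le n}u_k\,\mathbb P(L>n-k)\ge\mathbb P(L>n)\sum_{k\le n}u_k.
$$

So $\mathbb P(L>n)=O(1/\log n)$, and (13) applies. Since $\tau_N\le T_N$, (A3) holds with $q_0$. □

### A.5 Proof of Theorem 2

If $f$ is compressible, Theorem 1 applies. Suppose it is not. Let $u(t)=\sum_{i\ge0}f^{*i}(t)$ be the probability that the renewal process hits $t$, with $u(t)=0$ for $t<0$.

**Lemma 3.** *There is $\rho>0$ such that, almost surely, $u(T_k)\le e^{-\rho k}$ for all large $k$.*

*Proof.* For the code (12), the left side of (3) is a positive constant, possibly infinite. So for some $\rho>0$ we have $q_f(T_k)\le e^{-2\rho k}$ eventually. This gives

$$
\sum_{i\le k^6}f^{*i}(T_k)\le2k^{12}e^{-2\rho k}.
$$

To bound the remaining terms, let $\bar F(x)=\mathbb P(L\ge x)$. Since $\mathbb P(\bar F(L)\le a)\le a$, the Borel–Cantelli lemma gives $\bar F(L_k^*)>k^{-3}$ eventually. Also $T_k\le kL_k^*$.

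An independent renewal process can hit $T_k$ after more than $k^6$ steps only if at most $k$ of its first $k^6$ steps are at least $L_k^*$. The number of such steps is binomial with mean at least $k^3$. By the exponential Markov inequality, the probability of this event is at most $\exp(k-k^3/2)$. Adding the two bounds proves the lemma. □

**The model.** Let $\mathcal D$ be the support of $f$, which is infinite by Proposition 1. The states are the pairs $(d,l)$ with $l\in\mathcal D$ and $1\le d\le l$. The age $d$ increases by one until it reaches $l$. The chain then moves to $(1,l')$ with probability $f(l')$, and we call the time of arrival a changepoint. This chain satisfies (A1), and $\{(l,l):l\in\mathcal D\}$ is an atom with return law $f$.

For $\alpha\in(0,1)$, define a symmetric law $J$ on $\mathcal D^2$, with both marginals equal to $f$, by

$$
J(y,l)=\alpha\,2^{-y-l}f(y)f(l)\quad(y\ne l),\qquad J(l,l)=f(l)-\sum_{y\ne l}J(y,l).
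$$

In state $(1,l)$ the observation has law $J(\cdot,l)/f(l)$. In every other state it has law $f$. Thus (A2) holds.

Put $w(l|y)=J(y,l)/f(y)$. We have $w(l|l)\ge1-\alpha$, and $f(l)\log(1/f(l))$ is bounded. Hence $\sum_{y,l}J(y,l)\log(1/w(l|y))\to0$ as $\alpha\to0$. Fix $\alpha$ so that this sum is less than $\rho$.

Let $\mu_0$ be the law of $(1,L)$. For $a\ge1$, let $\mu_a$ be the point mass at some $(d,l)$ with $d\ge2$ and $l-d+1=a$. Under $\mu_a$, $a\ge0$, the first changepoint is at time $a$, and the model can be generated in a second way. First draw the $Y_t$ independently from $f$. Then let the changepoints perform a walk from $a$ that jumps from $t$ to $t+l$ with probability $w(l|Y_t)$. For $\alpha=0$ these walks would follow, in reversed time, the random graph of Hammond and Sheffield (2013).

Let $G(a,t)$ be the probability, given $Y$, that the walk from $a$ hits $t$. It depends only on $Y_{a:t-1}$. So for $n\ge a$,

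$$
\eta^{\mu_a}_{n|n}(d,l)=G(a,t)\,w(l|Y_t),\qquad t=n-d+1,
\tag{14}
$$

where the right side is zero if $t<a$.

**Instability.** Work under $\mathbb P_{\mu_0}$, with changepoints $0=T_0<T_1<\cdots$, and put $w_k=\prod_{j\le k}w(L_j|Y_{T_{j-1}})$. By Lemma 3, the choice of $\alpha$ and the law of large numbers,

$$
\sum_{k\ge1}u(T_k)/w_k<\infty\qquad\text{a.s.}
\tag{15}
$$

Fix $a\ge1$. Given $Y$ and the $T_j$, let $\beta_k$ be the probability that a second walk, started from $a$, first enters the set $\{T_j\}$ at $T_k$. Then

$$
G(a,T_N)=\sum_{k=1}^N\beta_k\,G(T_k,T_N),\qquad G(0,T_N)\ge w_k\,G(T_k,T_N)\quad(k\le N).
$$

By (14), for every $n\ge a$,

$$
\frac{\eta^{\mu_a}_{n|n}(X_n)}{\eta^{\mu_0}_{n|n}(X_n)}\le V_a:=\sum_{k\ge1}\frac{\beta_k}{w_k}.
$$

Since $\|\eta-\eta'\|=\sum_x\eta(x)\,(1-\eta'(x)/\eta(x))_+$, this implies

$$
\mathbb E_{\mu_0}\big\|\eta^{\mu_0}_{n|n}-\eta^{\mu_a}_{n|n}\big\|\ge1-\mathbb E\min(1,V_a).
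\tag{16}
$$

Given all the $T_j$ and $Y_{T_j}$, the other observations are independent with law $f$. Until it enters $\{T_j\}$, the second walk reads only these observations, and it reads each at most once. Averaged over them, its steps up to that time are those of a renewal process with law $f$. The conditional mean of $\beta_k$ is therefore at most $u(T_k-a)$.

Now average over $a$ with law $f^{*j}$, and apply Jensen's inequality:

$$
\sum_af^{*j}(a)\,\mathbb E\min(1,V_a)\le\mathbb E\min\Big(1,\ \sum_{k\ge1}\frac1{w_k}\sum_{i\ge j}f^{*i}(T_k)\Big).
$$

The right side tends to zero as $j\to\infty$, by (15) and dominated convergence. So some $a$ satisfies $\mathbb E\min(1,V_a)\le\epsilon$, and (16) completes the proof. □

### A.6 Proof of Theorem 3

Long segments will carry signatures that can be recognized from a short list of candidate positions, but cannot be found from the data alone. Recovering a path backwards through its record steps is an idea from the construction of nontrivial Poisson boundaries; see Frisch et al. (2019). The second moment argument is of the kind used by Harris and Keane (1997).

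**The model.** Put

$$
n_1=0,\qquad n_k=1000\cdot16^k\quad(k\ge2),\qquad b_k=4^k(n_1+\dots+n_k),\qquad a_k=4^{b_{2k}}.
$$

Partition $\{0,1,2,\dots\}$ into consecutive intervals $I_1,J_1,I_2,J_2,\dots$ with $|I_k|=n_k$ and $|J_k|=a_k$. Let $H_k=\{2^i:i\in I_k\}$ and $H=\bigcup_kH_k$.

Each segment independently has *class* $k\ge1$ with probability $2^{-k}$. Given its class, its length is $2^j$, with $j$ uniform on $J_k$. Length one has positive probability, so the age process satisfies (A1). Let $Z_n=d_n$, which is of the form (1). Let $Y_n\in\{-1,1\}$ have mean $1/2$ if $d_n-1\in H$, and mean zero otherwise. In the first case we call time $n$ *biased*. The biased times of a class $k$ segment that starts at $t$ are exactly $t+(H_1\cup\dots\cup H_k)$.

Start with a changepoint at time $0$. Let $\sigma_k$ be the index of the first segment of class at least $k$, and let $S_k$ be its starting time. Define

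$$
\Gamma_k=\{\sigma_{k+1}\le4^k,\ \ \sigma_{\lceil k/2\rceil}<\sigma_k\}.
$$

Then $\mathbb P(\Gamma_k^c)\le e^{-2^k}+2^{\lceil k/2\rceil-k}$, which is summable. Choose $k_0\ge2$ so that $\Gamma=\bigcap_{k\ge k_0}\Gamma_k$ has probability at least $1/2$. These events depend only on the classes.

**Step 1: $S_k$ can be recovered from $\mathcal T$.** Put $N=4^k$. Let $\Lambda_k(t)$ be the set of integers $s\in[0,t]$ such that $s$ and $t-s$ each have at most $N$ ones in binary. All lengths are powers of two, so $S_k\in\Lambda_k(S_{k+1})$ on $\Gamma_k$.

This list is short. If it is nonempty, $t$ has at most $2N$ ones. Suppose $s\in\Lambda_k(t)$ has a one in position $i$. Then $t$ has a one in some position among $i,\dots,i+2N$. Otherwise a carry would pass through all these positions in the addition $s+(t-s)$, which requires $2N+1$ ones in the two summands. The ones of $s$ are thus confined to at most $2N(2N+1)$ positions determined by $t$, and

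$$
|\Lambda_k(t)|\le2^{6\cdot16^k}.
$$

For $k\ge2$, let $\Phi_k(t)$ be the smallest $s\in\Lambda_k(t)$ with $\sum_{h\in H_k}Y_{s+h}\ge n_k/4$, or zero if there is none. Condition on a hidden path in $\Gamma_k$. For $s=S_k$ this sum has mean $n_k/2$.

For $s<S_k$, the set $s+H_k$ lies within the first $\sigma_k$ segments. A segment starting at $s$ has class less than $k$, and contributes no biased time to $s+H_k$. A segment starting at $t\ne s$ contributes at most one, because $2^i-2^j=t-s$ has at most one solution. The mean of the sum is therefore at most $4^k/2\le n_k/8$. Hoeffding's inequality gives

$$
\mathbb P\big(\Gamma_k,\ \Phi_k(S_{k+1})\ne S_k\big)\le2^{6\cdot16^k}e^{-n_k/128},
$$

which is summable. So almost surely $\Phi_k(S_{k+1})=S_k$ for all large $k$.

Define

$$
\hat S_k=\liminf_{K\to\infty}\ \Phi_k\circ\dots\circ\Phi_{K-1}(S_K).
$$

The variable $S_K$ is the first time at which the age equals $2^{\min J_K}$, minus $2^{\min J_K}-1$. Use this as its definition on the whole path space, with value zero when it is undefined or negative. Changing finitely many states then changes $S_K$ for only finitely many $K$. Hence $\hat S_k$ is $\mathcal T$-measurable, and

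$$
\mathbb P(\hat S_k=S_k)\to1.
\tag{17}
$$

**Step 2: $S_k$ cannot be recovered from $Y$.** Let $B$ be the set of biased times. Let $B_k$ be its part in the segments with indices in $[\sigma_k,\sigma_{k+1})$. On $\Gamma$ we have $|B_1\cup\dots\cup B_k|\le b_k$ for $k\ge k_0$.

Use primes for an independent copy of the hidden path. Let $O_k$ be the event that $B_k$ meets $B'_1\cup\dots\cup B'_k$, or that $B'_k$ meets $B_1\cup\dots\cup B_k$.

Fix $k\ge k_0$. Condition on the second path, on the classes of the first path, and on all its lengths except that of segment $\sigma_{\lceil k/2\rceil}$. That length is uniform on at least $a_{\lceil k/2\rceil}\ge4^{b_k}$ values. On $\Gamma$ this segment precedes segment $\sigma_k$, so its length simply translates $B_k$ and $S_k$. Using also the symmetry between the two paths,

$$
\mathbb P(O_k\cap\Gamma\cap\Gamma')\le2b_k^2\,4^{-b_k},\qquad\mathbb P(S_k=S_k',\ \Gamma)\le4^{-b_k}.
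\tag{18}
$$

So on $\Gamma\cap\Gamma'$ only finitely many $O_k$ occur, almost surely. Let $k^*$ be the last $k\ge k_0$ for which $O_k$ occurs, or $k_0$ if there is none. Then $|B\cap B'|\le b_{k^*}$, and therefore

$$
\mathbb E\big[I_{\Gamma\cap\Gamma'}\,2^{|B\cap B'|}\big]\le2^{b_{k_0}}+\sum_{k\ge k_0}2b_k^2\,2^{-b_k}<\infty.
\tag{19}
$$

Let $\mathbb E_0$ denote expectation when the $Y_t$ are independent fair signs. Given the hidden path, $Y_{0:n}$ has density $U_n=\prod_{t\in B,\,t\le n}(1+Y_t/2)$ with respect to that law. Moreover $\mathbb E_0[U_nU_n']\le(5/4)^{|B\cap B'|}$.

Let $v_s(Y_{0:n})$ be the average of $I_{\Gamma\cap\{S_k=s\}}U_n$ over the hidden path. For any estimator $\tilde S=\tilde S(Y_{0:n})$,

$$
\mathbb P(\tilde S=S_k,\ \Gamma)^2=(\mathbb E_0v_{\tilde S})^2\le\sum_s\mathbb E_0v_s^2\le\mathbb E\big[I_{\Gamma\cap\Gamma'\cap\{S_k=S_k'\}}\,2^{|B\cap B'|}\big].
$$

The bound does not depend on $n$, so by approximation it holds for every $\sigma(Y)$-measurable estimator. By (18) and (19), it tends to zero as $k\to\infty$.

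If the filter were stable, Lemma 1 would make each $\hat S_k$ almost surely a function of $Y$. Then $\mathbb P(\hat S_k=S_k,\Gamma)\to0$, which contradicts (17) because $\mathbb P(\Gamma)\ge1/2$. □

### A.7 Verification of the examples

*Proof of Corollary 1.* All durations are finite and $P$ is irreducible. So from any state, infinitely many segments of type 1 begin, each with a fresh draw from $\nu=\delta_{(1,1)}\otimes\pi_1$. The chain is therefore Harris recurrent.

The gaps between visits to $C=\{d=1,m=1\}$ are i.i.d. with some law $f$, and $M^l(x,\cdot)\ge f(l)\nu$ for $x\in C$ and all $l$. Thus $C$ is small. The support of $f$ has greatest common divisor one, so the chain is aperiodic.

The number $K$ of segments in one gap has a geometrically decaying tail, and

$$
\mathbb P(L>n)\le\mathbb P(K>\sqrt n)+\mathbb E[K]\max_m\mathbb P(D_m>\sqrt n).
$$

Hence $f$ satisfies (4), and Proposition 1 and Theorem 1 apply. □

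*Proof of Corollary 2.* For $p\le2$ both walks satisfy (A1). For the lattice walk, take $C=\{0\}$ and $\nu=M(0,\cdot)$. For the Gaussian walk, take $C$ to be the unit ball and $\nu$ uniform on it. In both cases $\nu M^k(C)\ge c/(k+1)$. Part 3 of Proposition 1 and Theorem 1 give forgetting.

For $p\ge3$ the lazy walk is transient. It still satisfies (5), by coupling the coordinates one at a time, so Lemma 1 applies. Let $Y_n=h(X_n)+\xi_n$, where the $\xi_n$ are independent standard normal variables and $h(x)=h(-x)$. Choose the values of $h$ on distinct pairs $\{x,-x\}$ so far apart that the errors $\epsilon(x)$ of decoding the pair by the nearest value satisfy $\sum_x\epsilon(x)<\infty$. The expected number of visits to a site is bounded uniformly over sites. Hence almost surely only finitely many pairs $\{X_n,-X_n\}$ are decoded wrongly.

The walk eventually avoids $\{|x|_1\le1\}$. Let $n_0$ be the first time from which the decoded sequence is the image of a lazy nearest-neighbour path avoiding this set. From $n_0$ on there are exactly two such paths, and each is the negative of the other. Let $\zeta$ be the one whose first point is lexicographically larger. It is a function of $Y$, and $X$ eventually agrees with either $\zeta$ or $-\zeta$.

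The event $A=\{X_n=\zeta_n\text{ for all large }n\}$ lies in $\mathcal T$. When $X_0=0$, the pairs $(X,Y)$ and $(-X,Y)$ have the same law, so $\mathbb P(A|Y)=1/2$. By Lemma 1, the model does not forget. □
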